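\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}
\title{The Cost of an Exact Sweep in Distributed Local Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A local clustering algorithm usually ends with a sweep, which orders $N$ nodes
and returns the prefix of smallest Cheeger ratio. In this paper we ask how much
communication this step requires. In the $k$-machine model, a sweep can be done
exactly in $\tilde O(N/k)$ rounds, and to within any fixed factor $1+\delta$ in
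$\tilde O(N/k^2)$ rounds. We show that this gap is real. When $k$ lies between a
large constant and $\sqrt N$, every randomized algorithm for the exact sweep
value needs $\Omega(N/(k\log N))$ rounds on $N$-node graphs, even of maximum
degree $k^2$. The answer has only $O(\log N)$ bits, and two-party reductions
cannot give more than $N/k^2$. In the CONGEST model with known neighbor IDs, an
exact sweep that runs in polynomially many rounds needs $\Omega(N^{3/2}/\log N)$
messages. With one more logarithmic factor and no degree restriction, both
bounds hold for finding, with high probability, the best sweep cut of an
$\epsilon$-approximate heat kernel pagerank vector with a small constant
diffusion parameter and $\epsilon=\Theta(1/N)$. The main tool is a tight
communication bound for evaluating a bilinear form when each block of the matrix
is known to two players.
\end{abstract}

\section{Introduction}

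Graphs that are too large for one machine are commonly stored by assigning each
vertex, with its list of neighbors, to a random machine. The running time of an
algorithm is then governed by communication. A basic question is whether $k$
machines, which have about $k^2$ links between them, give a speedup of $k^2$ or
only of $k$.

We study this question for local clustering. A local clustering algorithm first
computes a diffusion from a seed, such as a PageRank vector~\cite{acl} or a heat
kernel pagerank vector. It then performs a \emph{sweep}: it sorts the nodes that
the diffusion has reached and picks the prefix with the smallest Cheeger ratio.
On a single machine the sweep is the easy part.

Chung and Simpson~\cite{cs} carry out both steps in distributed models. They
sweep an $\epsilon$-approximate heat kernel pagerank vector with
$N=O(1/\epsilon)$ nonzero entries, and compute every Cheeger ratio exactly. When
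they pass to the $k$-machine model, they charge $O(N)$ messages to a sweep. Their
procedure, however, gives the whole ordering to each of the $N$ nodes, so that a
node can count the neighbors that precede it. Is this necessary? Can an exact
sweep be done with $\tilde O(N)$ communication?

There are reasons to hope so. Every edge is known to both of its endpoints, so
the edges inside a set can be made to cancel. This is why connectivity needs only
$\tilde O(n)$ messages~\cite{kkt} and $\tilde O(n/k^2)$ rounds~\cite{prs18} on
$n$-node graphs. The same cancellation gives a nearly optimal prefix in
$\tilde O(N/k^2)$ rounds.

We prove that the answer is nevertheless no. For $k$ between a large constant and
$\sqrt N$, an exact sweep needs $\Omega(Nk)$ bits of communication. Up to a
logarithmic factor, nothing is better than sending the whole ordering to every
machine. The bound holds for arbitrary randomized algorithms under the random
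assignment of vertices.

\subsection{Related Work}

The distributed sweep is due to Das Sarma, Molla and Pandurangan~\cite{dmp}, and
was adapted to sparse vectors in~\cite{cs}. Shun et al.~\cite{shun} give a
shared-memory sweep based on sorting and prefix sums.

Klauck et al.~\cite{knpr} introduced the $k$-machine model. They prove a lower
bound of $\tilde\Omega(n/k^2)$ for connectivity by splitting the machines between
two parties. They also prove $\Omega(n/k)$ for spanning trees with one-bit links,
when each machine must list the tree edges at its vertices. Pandurangan, Robinson
and Scquizzato give $\tilde O(n/k^2)$-round algorithms for connectivity and
approximate minimum cut~\cite{prs18}. In~\cite{prs21} they bound the running time
by the information in a machine's output, and obtain nearly tight results for
approximate PageRank and triangle enumeration. Neither method gives our bound. Two
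parties can sweep with $O(N\log n)$ bits, and the output has $O(\log n)$ bits. To
our knowledge, no $\tilde\Omega(n/k)$ bound was known in this model for an
undirected graph problem with a short output and nearly linear two-party
complexity.

When the \emph{edges} are divided among the machines, bounds of
$\tilde\Omega(nk)$ bits follow from the work of Phillips, Verbin and
Zhang~\cite{pvz}, Woodruff and Zhang~\cite{wz}, and Braverman et
al.~\cite{beopv}. These do not carry over to vertex partitions, as connectivity
shows. For CONGEST networks with known neighbor IDs, superlinear message bounds
are known for comparison-based algorithms~\cite{agpv}, for fast spanner
constructions~\cite{rob}, and for problems of large two-party
complexity~\cite{dpppr}.

Our approximate sweep combines the prefix sums of~\cite{shun} with the sketches
of Alon, Matias and Szegedy~\cite{ams} and of Ahn, Guha and McGregor~\cite{agm}.
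Our lower bound is a discrepancy argument that starts from Lindsey's
lemma~\cite{cg}. The obstacle it must overcome is related to van Dam's protocol
with nonlocal boxes~\cite{vd}. Lemma~\ref{lem:sparse} is an operator version of
small-set expansion in short code graphs~\cite{short}. Lemma~\ref{lem:split}
adapts to subspaces the peeling procedure for orienting a sparse
graph~\cite{be}, and its conclusion has the form of the row and column
decompositions of Lust-Piquard and Pisier~\cite{lp}.

\section{The Setting and Our Contributions}

\subsection{Models of Computation}

Graphs are connected, undirected and simple, with $n$ nodes. They are unweighted
except in Corollary~\ref{cor:mincut}. Local computation is free. ``With high
probability'' means with probability at least $1-1/n$, and $\tilde O$ hides
polylogarithmic factors and additive terms. Our lower bounds allow shared random
bits.

\subsubsection{The $k$-machine model.}
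Each node is assigned independently and uniformly to one of $k$ machines, which
receives the node's input and the IDs of its neighbors. In a round, each pair of
machines may exchange $O(\log n)$ bits. The input is fixed before the assignment
is drawn, and error probabilities include the choice of assignment. In the lower
bounds we let every machine know the whole assignment.

\subsubsection{The CONGEST model.}
Each node is a processor that knows the IDs of its neighbors. In a round it may
send a message of $O(\log n)$ bits along each incident edge. We count the
worst-case total number of messages.

\subsubsection{The coordinator model.}
Several players each have a private channel to a coordinator. At each step the
coordinator chooses a player and either sends it a bit or requests a bit. A
requested bit is a function of the player's input and the history of its own
channel. At the end the coordinator outputs the answer. The \emph{cost} is the
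largest total number of bits exchanged.

\subsection{Sweeps and Heat Kernel Pagerank}

For a set $S$ of nodes, let $\vol(S)$ be the sum of the degrees $d_v$ over $S$,
let $e(S)$ be the number of edges inside $S$, and let $\partial S$ be the set of
edges leaving $S$. Then
\begin{equation}\label{eq:cut}
|\partial S|=\vol(S)-2e(S).
\end{equation}
The \emph{Cheeger ratio} is
$\Phi(S)=|\partial S|/\min\{\vol(S),\vol(V\setminus S)\}$.

Let $p$ be a nonnegative vector with $N$ nonzero entries of $O(\log n)$ bits
each, where node $v$ knows $p(v)$. Order the support of $p$ by decreasing
$p(v)/d_v$, breaking ties by ID, and let $S_j$ consist of the first $j$ nodes. The
\emph{sweep value} is the minimum of $\Phi(S_j)$ over the prefixes $S_j\ne V$. A
\emph{sweep cut} is a prefix attaining it. As in~\cite{cs}, a target size $\sigma$
may be given, in which case only $j\le\sigma$ is considered. It suffices that one
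machine outputs the sweep value, or the size of a sweep cut.

Let $W$ be the transition matrix of the simple random walk. The personalized heat
kernel pagerank (PHKPR) vector with seed $s$ is
\[
\rho_{t,s}(v)=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\,W^j(s,v).
\]
Following~\cite{cs}, $p$ is an \emph{$\epsilon$-approximate PHKPR vector} if
$(1-\epsilon)\rho_{t,s}(v)-\epsilon\le p(v)\le(1+\epsilon)\rho_{t,s}(v)$ for all
$v$, and $p(v)=0$ only where $\rho_{t,s}(v)\le\epsilon$.

\subsection{Our Results}

We first give two simple algorithms in the $k$-machine model
(Theorem~\ref{thm:upper}). An exact sweep takes $O(N/k+\log n)$ rounds, and a
prefix within a factor $1+\delta$ of the best can be found in
$\tilde O(\delta^{-2}(1+N/k^2))$ rounds. Neither bound depends on the degrees.

Our main result is Theorem~\ref{thm:value}. If $k$ and $\Delta\le N$ exceed an
absolute constant, then computing the sweep value on graphs with at most $N$ nodes
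and maximum degree at most $\Delta$ takes
\[
\Omega\!\left(\frac{N\min\{k,\sqrt\Delta\}}{k^2\log N}\right)
\]
rounds. For $\Delta\ge k^2$ this matches the exact algorithm up to a factor of
$\log N$.

Theorem~\ref{thm:heat} shows that, for unrestricted degrees, the difficulty
remains if we ask only for the cut and the vector is an $\epsilon$-approximate
PHKPR vector. Here $\epsilon=\Theta(1/N)$ and $t=1/100$. We do not prove this for
the larger value of $t$ chosen by the clustering algorithm of~\cite{cs}.

The same instances need $\tilde\Omega(\epsilon^{-3/2})$ messages in the CONGEST
model when the number of rounds is polynomial (Theorem~\ref{thm:messages}). So the
count of $O(1/\epsilon)$ messages per sweep used in~\cite{cs} cannot be achieved
for $\epsilon$-approximate PHKPR vectors in general. The $k$-machine round bound
stated there contains larger terms, and our results do not contradict it. We also
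obtain a lower bound for exact weighted minimum cut (Corollary~\ref{cor:mincut}).

All the lower bounds follow from Theorem~\ref{thm:form}, proved in
Section~\ref{sec:form}.

\section{Fast Sweeps in the $k$-Machine Model}\label{sec:upper}

The idea of the approximate sweep is to estimate each cut without telling any
node where its neighbors lie in the ordering. For a node $v$, let $a_v$ be the
vector indexed by pairs of nodes whose entry at an edge $\{u,v\}$ is $1$ if $v$ has
the smaller ID and $-1$ otherwise. All other entries are zero. Edges inside a set
cancel~\cite{agm}, so
\[
\Big\|\sum_{v\in S}a_v\Big\|^2=|\partial S|.
\]
By~\cite{ams}, there is a random $\pm1$ matrix $\Lambda$ with
$O(\delta^{-2}\log n)$ rows, described by $O(\delta^{-2}\log^2n)$ bits, with the
following property. For each fixed vector $a$, the sketch $\Lambda a$ gives an
estimate of $\|a\|^2$ within a factor $1\pm\delta/3$ with probability at least
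$1-n^{-4}$.

\begin{algorithm}
\caption{SketchedSweep}\label{alg:sweep}
\textbf{input:} a graph, a vector $p$ with $N$ nonzero entries, an error bound
$0<\delta<1$\\
\textbf{output:} a prefix whose Cheeger ratio is at most $1+\delta$ times the
sweep value
\begin{algorithmic}[1]
\State compute $N$ and $\vol(V)$; one machine draws $\Lambda$ and broadcasts it
\State mark each node of the support with probability $\min\{1,k/N\}$, and
broadcast the keys $(p(v)/d_v,\mathrm{ID})$ of the marked nodes
\State the marked nodes cut the ordering into intervals; deal these cyclically to
the machines
\State send the key, degree and sketch $\Lambda a_v$ of each node $v$ of the
support to the machine that owns its interval\label{line:route}
\State broadcast the size, volume and summed sketch of each interval
\State each machine estimates $\Phi(S_j)$ for the prefixes ending in its
intervals and broadcasts its best; output the best of these
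\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In the $k$-machine model the following hold with high probability. The sweep value
and a sweep cut can be computed in $O(N/k+\log n)$ rounds.
Algorithm~\ref{alg:sweep} is correct and finishes in
$\tilde O(\delta^{-2}(1+N/k^2))$ rounds.
\end{theorem}

\begin{proof}
By a Chernoff bound, each machine holds $O(N/k+\log n)$ nodes of the support. For
the exact sweep it broadcasts their keys. It can then compute, for each of its
nodes $v$, the number $L_v$ of earlier neighbors, and it broadcasts $L_v$ and
$d_v$. Since $|\partial S_j|=\sum_{v\in S_j}(d_v-2L_v)$ and $\vol(V)$ takes one
round to compute, every machine now knows all the Cheeger ratios.

In Algorithm~\ref{alg:sweep}, with high probability each machine holds $O(\log n)$
marked nodes and owns $O(\log n)$ intervals, each of length $\tilde O(1+N/k)$. The
destinations in line~\ref{line:route} are independent of the random assignment. So
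each link carries $\tilde O(1+N/k^2)$ records, each of $\tilde O(\delta^{-2})$
bits. The broadcasts take $\tilde O(\delta^{-2})$ rounds. By linearity, the owner
of an interval can form the sketch of every prefix ending in it. All the estimates
are accurate by a union bound, and $(1+\delta/3)/(1-\delta/3)\le1+\delta$.
\end{proof}

\section{Evaluating a Bilinear Form with Shared Inputs}\label{sec:form}

By~\eqref{eq:cut}, an exact Cheeger ratio together with the volume reveals
$e(S)$. In a bipartite graph this is a bilinear form in the indicator vector of
$S$. In this section we determine the cost of computing its parity.

Fix positive integers $q$, $r$ and $m\ge\max\{q,1600\}$, and put $\ell=rm$. Let
$\M$ be the space of block-diagonal $\ell\times\ell$ matrices over $\F_2$ with $r$
blocks of size $m\times m$. The input consists of matrices $A_{ij}\in\M$ and
vectors $x_i,y_j\in\F_2^\ell$, for $i,j\in[q]$. Row player $i$ knows $(A_{ij})_j$,
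column player $j$ knows $(A_{ij})_i$, and the coordinator knows all the vectors.
The goal is to compute
\[
F=\sum_{i,j}x_i\tp A_{ij}\,y_j\in\F_2 .
\]
Sending all the vectors to every row player costs $O(q^2\ell)$ bits. This is
optimal.

\begin{theorem}\label{thm:form}
A deterministic protocol of cost at most $q^2\ell/1000$ computes $F$ on fewer than
$3/5$ of all inputs.
\end{theorem}

We describe the idea for $r=1$. Suppose players $i$ and $j$ could obtain matrices
$U_{ij}$ and $V_{ij}$ with $U_{ij}+V_{ij}=x_iy_j\tp$. Each would pair its matrices
with the $A_{ij}$ and return a single bit. A uniformly random $U_{ij}$ reveals
nothing to either player, so it is not enough to bound what the players learn.
Instead we use that a player with a short history can produce only few matrices.
Join $(x,U)$ to $(y,V)$ when $U+V=xy\tp$. Small subgraphs of this graph are sparse,
so each edge can be charged to one endpoint in such a way that every endpoint is
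charged for a tiny fraction of the other side's vectors. A player is then very
unlikely to be charged for many partners at once, yet all $q^2$ pairs must be
charged to someone. To handle arbitrary protocols we replace sets of matrices by
subspaces of functions.

\subsection{One Pair of Players}

Let $\Hs$ be the space of real functions on $\M$, with inner product
$\E_Mf(M)g(M)$. All expectations are uniform. We write operators by their kernels,
$(Pf)(M)=\E_{M'}P(M,M')f(M')$. An orthogonal projection $P$ satisfies
\[
\rk P=\E_MP(M,M)=\E_{M,M'}P(M,M')^2 .
\]
Call $P$ \emph{flat} if $P(M,M)\le2^{\ell m/8}$ for all $M$. Since the kernel is
positive semidefinite, all its entries are then at most $2^{\ell m/8}$ in absolute
value. Any projection $P'\preceq P$ is also flat. For $x,y\in\F_2^\ell$, let
$D_{xy}$ be multiplication by $(-1)^{x\tp My}$. We write $\|\cdot\|_F$ for the
Frobenius norm.

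\begin{lemma}\label{lem:sparse}
Let $P_x$ and $Q_y$, for $x,y\in\F_2^\ell$, be flat projections, and let
$\nu=\E_x\rk P_x+\E_y\rk Q_y$. Then
\[
\E_{x,y}\|P_xD_{xy}Q_y\|_F^2\le2^{-\ell/8}\,\nu .
\]
\end{lemma}

\begin{proof}
We may assume $\nu>0$, and then $\nu\ge2^{-\ell}$. The left side equals
\[
\E_{M,M'}\,\E_{x,y}\;P_x(M,M')\,Q_y(M,M')\,(-1)^{x\tp(M+M')y}.
\]
If $M+M'$ has rank $b$, then after a change of bases the sign matrix is a
$2^b\times2^b$ Hadamard matrix tensored with an all-ones matrix. So the inner
expectation is at most
\[
2^{-b/2}\cdot\tfrac12\big(\E_xP_x(M,M')^2+\E_yQ_y(M,M')^2\big).
\]
The pairs with $b>\ell/4$ therefore contribute at most $2^{-\ell/8}\nu/2$.

An $m\times m$ matrix of rank $b'$ is the product of an $m\times b'$ and a
$b'\times m$ matrix, so there are at most $2^{2mb'}$ of them. Hence at most
$(m+1)^r2^{\ell m/2}\le2^{\ell+\ell m/2}$ of the $2^{\ell m}$ matrices in $\M$
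have rank at most $\ell/4$. By flatness, the remaining pairs contribute at most
\[
2^{\ell m/4}\cdot2^{\ell-\ell m/2}\le2^{-\ell/8}\,2^{-\ell}/2\le2^{-\ell/8}\nu/2 .
\]
Adding the two contributions proves the lemma.
\end{proof}

The next lemma does the charging. Put $\lambda=2^{-\ell/10}$.

\begin{lemma}\label{lem:split}
For flat projections $P$ and $Q$ there are operators $B_{xy}$ and $C_{xy}$ with
$PD_{xy}Q=B_{xy}+C_{xy}$ such that
\[
\E_y\,B_{xy}B_{xy}^*\preceq\lambda I\ \text{ for every }x,
\qquad
\E_x\,C_{xy}^*C_{xy}\preceq\lambda I\ \text{ for every }y.
\]
\end{lemma}

\begin{proof}
Let $\mu=2^{-\ell/8}$. Start with $P_x^0=P$ and $Q_y^0=Q$. At step $\tau$ form the
positive semidefinite operators
\[
G_x=\E_y\,P_x^\tau D_{xy}Q_y^\tau D_{xy}P_x^\tau,\qquad
G'_y=\E_x\,Q_y^\tau D_{xy}P_x^\tau D_{xy}Q_y^\tau .
\]
Let $P_x^{\tau+1}\preceq P_x^\tau$ and $Q_y^{\tau+1}\preceq Q_y^\tau$ project onto
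their eigenspaces with eigenvalue greater than $4\mu$. Write
$\nu_\tau=\E_x\rk P_x^\tau+\E_y\rk Q_y^\tau$. By Lemma~\ref{lem:sparse},
\[
4\mu\,\nu_{\tau+1}\le\E_x\operatorname{tr}G_x+\E_y\operatorname{tr}G'_y
\le2\mu\,\nu_\tau .
\]
Since $\nu_0\le2^{1+\ell m/8}$ and $m\le\ell$, we have $\nu_\tau<2^{-\ell}$ at
$\tau=\ell^2$. At that point all the projections are zero.

The difference $P_x^\tau D_{xy}Q_y^\tau-P_x^{\tau+1}D_{xy}Q_y^{\tau+1}$ is the sum
of
\[
B^\tau=(P_x^\tau-P_x^{\tau+1})D_{xy}Q_y^\tau
\quad\text{and}\quad
C^\tau=P_x^{\tau+1}D_{xy}(Q_y^\tau-Q_y^{\tau+1}).
\]
By the choice of eigenspaces, and using $P_x^{\tau+1}\preceq P_x^\tau$ for the
second bound,
\[
\E_yB^\tau(B^\tau)^*\preceq4\mu(P_x^\tau-P_x^{\tau+1}),\qquad
\E_x(C^\tau)^*C^\tau\preceq4\mu(Q_y^\tau-Q_y^{\tau+1}).
\]
Let $B_{xy}$ and $C_{xy}$ be the sums of $B^\tau$ and $C^\tau$ over
$0\le\tau<\ell^2$. They add up to $PD_{xy}Q$. By Cauchy--Schwarz,
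$B_{xy}B_{xy}^*\preceq\ell^2\sum_\tau B^\tau(B^\tau)^*$. Averaging over $y$ and
telescoping gives the bound $4\ell^2\mu I$, and $4\ell^2\mu\le\lambda$ for
$\ell\ge1600$. The argument for $C_{xy}$ is the same.
\end{proof}

\subsection{All Pairs at Once}

From now on $x=(x_i)$ and $y=(y_j)$ denote the coordinator's whole input. In the
next lemma the functions may be chosen after $(x,y)$ is known.

\begin{lemma}\label{lem:global}
Give each of the $2q$ players a finite family of real functions on $\M^q$ whose
squares sum to at most $1$ at every point. For all but a $2^{-q\ell/200}$ fraction
of the pairs $(x,y)$, every choice of $\psi_i$ from the family of row $i$ and
$\psi'_j$ from the family of column $j$ satisfies
\begin{equation}\label{eq:disc}
\Big|\E_A\,(-1)^F\prod_i\psi_i(A_{i1},\dots,A_{iq})
\prod_j\psi'_j(A_{1j},\dots,A_{qj})\Big|\le2^{-q^2\ell/200}.
\end{equation}
\end{lemma}

\begin{proof}
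Regard each function as a tensor in $\Hs^{\otimes q}$ of norm at most $1$, with
one factor for each edge of $K_{q,q}$ at its player. The expectation
in~\eqref{eq:disc} is
\begin{equation}\label{eq:net}
\Big\langle\bigotimes_i\psi_i,\
\Big(\bigotimes_{i,j}D_{x_iy_j}\Big)\bigotimes_j\psi'_j\Big\rangle ,
\end{equation}
where the factors on both sides are indexed by the edges $(i,j)$.

\smallskip\noindent\emph{Choosing the projections.}
Let $K=2^{q\ell/40}$. For $\psi$ in the family of row $i$, let
$\psi^{(j)}:\Hs^{\otimes(q-1)}\to\Hs$ be the operator with kernel $\psi$ whose
output variable is the $j$th one. Let
$\Gamma_{ij}=\sum_\psi\psi^{(j)}(\psi^{(j)})^*$, summed over the family. The
hypothesis gives $\Gamma_{ij}(M,M)\le1$. Let $P_{ij}$ project onto the eigenspaces
of $\Gamma_{ij}$ with eigenvalue greater than $1/K$. Then
$P_{ij}\preceq K\Gamma_{ij}$, so $P_{ij}$ is flat because $q\le m$. Moreover, every
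$\psi$ in the family satisfies
\begin{equation}\label{eq:tail}
\|(I-P_{ij})\psi^{(j)}\|_{\mathrm{op}}\le K^{-1/2}.
\end{equation}
Define $Q_{ij}$ in the same way from the family of column $j$. These projections
do not depend on $(x,y)$. Lemma~\ref{lem:split} gives
$P_{ij}D_{x_iy_j}Q_{ij}=B_{ij}+C_{ij}$, where $B_{ij}$ and $C_{ij}$ depend on the
input only through $(x_i,y_j)$.

\smallskip\noindent\emph{Discarding few inputs.}
For row $i$ define
\[
\Xi_i=\sum_\psi\sum_{J\subseteq[q]}\lambda^{-|J|}
\Big\|\Big(\bigotimes_{j\in J}B_{ij}^*\Big)\psi\Big\|^2 ,
\]
with the identity acting on the factors outside $J$. Fix $x_i$. The $y_j$ are
independent, so the squared norm has expectation
\[
\Big\langle\psi,\Big(\bigotimes_{j\in J}\E_{y_j}B_{ij}B_{ij}^*\Big)\psi\Big\rangle
\le\lambda^{|J|}\|\psi\|^2 .
\]
Since $\sum_\psi\|\psi\|^2\le1$, we get $\E\,\Xi_i\le2^q$. Define $\Xi'_j$ for
column $j$ in the same way, with $C_{ij}$ in place of $B_{ij}^*$. Averaging over
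the $x_i$ gives $\E\,\Xi'_j\le2^q$. By Markov's inequality, all $2q$ quantities are
at most $2^{q\ell/160}$, except with probability at most
$2q\cdot2^{q-q\ell/160}\le2^{-q\ell/200}$. Fix a pair $(x,y)$ that is not
exceptional.

\smallskip\noindent\emph{Expanding the product.}
On each edge write
\[
D=(I-P)D+PD(I-Q)+PDQ ,
\]
and expand~\eqref{eq:net}. In a given term, call an edge a \emph{tail edge} if it
carries one of the first two summands. There are two cases.

Suppose first that the tail edges contain a matching of size at least $q/2$. Absorb
each $I-P$ into its row tensor, each $I-Q$ into its column tensor, and the
remaining operators on those edges into the opposite tensor. Absorb each $PDQ$ into
either endpoint. All these operators have norm at most $1$. So the tensors still
have norm at most $1$, and~\eqref{eq:tail}, or its analogue for columns, holds at
every tail edge. Contracting the two endpoints of a matching edge therefore gives a
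tensor of norm at most $K^{-1/2}$. Contracting any two tensors along all their
common indices gives norm at most the product of their norms. Doing so repeatedly
shows that the term has absolute value at most $K^{-q/4}=2^{-q^2\ell/160}$.

Otherwise, a maximal matching of tail edges misses more than $q/2$ rows and more
than $q/2$ columns. None of the more than $q^2/4$ edges between these rows and
columns is a tail edge. Expand every $PDQ$ further as $B+C$. In a resulting term,
let $J_i$ be the set of $B$-edges at row $i$ and $I_j$ the set of $C$-edges at
column $j$. Then $\sum_i|J_i|+\sum_j|I_j|\ge q^2/4$. The operators on the tail
edges have norm at most $1$, so Cauchy--Schwarz bounds the term by
\[
\prod_i\Big\|\Big(\bigotimes_{j\in J_i}B_{ij}^*\Big)\psi_i\Big\|\,
\prod_j\Big\|\Big(\bigotimes_{i\in I_j}C_{ij}\Big)\psi'_j\Big\|
\le\big(2^{q\ell/160}\big)^{q}\lambda^{q^2/8}=2^{-q^2\ell/160}.
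\]

There are at most $4^{q^2}$ terms in all, and
$4^{q^2}2^{-q^2\ell/160}\le2^{-q^2\ell/200}$ for $\ell\ge1600$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:form}]
Let the cost be $\kappa\le q^2\ell/1000$. A history $\pi$ of one channel is a
sequence of bits, each with a direction, so there are at most $4^b$ histories of
length $b$. For each player and each history of length at most $\kappa$, let $f_\pi$
be the indicator of the player's inputs that are consistent with $\pi$. Give the
player the family of functions $(8^{-|\pi|}/2)^{1/2}f_\pi$. Their squares sum to at
most $1$.

For fixed $(x,y)$ the protocol has at most $2^\kappa$ transcripts, and each
determines the output. The indicator that a transcript occurs is a product of one
$f_\pi$ for each player, and the lengths of these histories sum to at most
$\kappa$. If $(x,y)$ is not exceptional in Lemma~\ref{lem:global}, then
\[
\big|\E_A(-1)^{F+\mathrm{output}}\big|
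\le2^\kappa\cdot2^q\,8^{\kappa/2}\cdot2^{-q^2\ell/200}
\le2^{q-q^2\ell/400}\le\tfrac18 .
\]
The exceptional fraction is at most $2^{-8}$. So the protocol is correct with
probability at most $\frac12(1+\frac18+2^{-8})<\frac35$.
\end{proof}

\section{Lower Bounds for Distributed Sweeps}\label{sec:lower}

\subsection{Passing to a Random Assignment}

Let $X=X_1\cup\dots\cup X_g$ and $Y=Y_1\cup\dots\cup Y_g$, where each part has $h$
nodes. Let $A$ be the adjacency matrix of a bipartite graph whose edges join $X_a$
to $Y_a$ for $a\in[g]$. Let $x\in\{0,1\}^X$ and $y\in\{0,1\}^Y$ indicate a set
$S_0\subseteq X\cup Y$. Then $x\tp Ay$ counts the edges of this graph inside $S_0$.

Assign the nodes at random to $k\ge2$ machines, and put
\[
q=\big\lfloor\min\{k/2,\sqrt{h/8}\}\big\rfloor .
\]
Divide the machines into $2q$ \emph{groups} of nearly equal size. Each group acts
as one player and knows the entries of $A$ at its nodes. The coordinator knows
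$(x,y)$, and the assignment is public.

\begin{lemma}\label{lem:embed}
Let $h$ be larger than an absolute constant. Suppose a randomized protocol
computes $x\tp Ay$ for every input with probability at least $2/3$, taken over its
coins and the assignment. Then its cost is at least $ghq/32000$.
\end{lemma}

\begin{proof}
Let $m=\lfloor h/(8q)\rfloor$ and $r=\lceil g/2\rceil$. Then
$m\ge\max\{q,1600\}$. Call $q$ of the groups rows and the others columns. An index
$a$ is \emph{good} if each row holds at least $m$ nodes of $X_a$ and each column
holds at least $m$ nodes of $Y_a$. Each of these counts has mean at least
$h/(4q)\ge2m$, so $a$ fails to be good with probability at most $2qe^{-m/4}$. By
Markov's inequality there are $r$ good indices with probability at least $0.99$.

In that event, select $r$ good indices. For each of them select $m$ nodes of $X_a$
in every row and $m$ nodes of $Y_a$ in every column. Place a uniformly random input
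of Theorem~\ref{thm:form} on the selected nodes. Fill in all other permitted
entries of $A$, $x$ and $y$ with public random bits. Each group then knows the
entries of $A$ at its nodes. The coordinator can subtract the contribution of the
public entries of $A$, and so recover $F$ from $x\tp Ay$.

The resulting input is uniform and independent of the assignment. So $F$ is
computed with probability at least $2/3-0.01>3/5$. Fixing the coins and the
assignment, Theorem~\ref{thm:form} shows that the cost exceeds $q^2rm/1000$.
Finally $rm\ge gh/(32q)$.
\end{proof}

Our reductions share the following steps. The coordinator tells each group which
of its nodes lie in $S_0$, and may send all of $S_0$ to at most two groups. This
costs at most $6gh$ bits, which is less than half the bound of
Lemma~\ref{lem:embed} once $k$ and $h$ exceed an absolute constant. The groups then
simulate a $k$-machine algorithm, with the coordinator relaying messages of fixed
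length. A run of $T\ge1$ rounds costs $O(Tk^2\log n)$ bits. This also covers
announcing a few parameters, collecting the output, and collecting a sum of degrees
from each group. Hence, if $R$ runs determine $x\tp Ay$ with probability $2/3$, then
\begin{equation}\label{eq:rounds}
T=\Omega\!\left(\frac{gh\min\{k,\sqrt h\}}{R\,k^2\log n}\right).
\end{equation}

We also use one elementary fact. If a node has more than half of its edges going
into a set, then adding it to the set shrinks the boundary and increases the volume.
So the Cheeger ratio strictly decreases, provided the volume stays at most
$\vol(V)/2$.

\subsection{Computing the Sweep Value}

\begin{theorem}\label{thm:value}
There is a constant $c_0$ such that the following holds for $k\ge c_0$ and
$c_0\le\Delta\le N$. Suppose a $k$-machine algorithm computes the sweep value with
probability at least $2/3$ on all graphs with at most $N$ nodes and maximum degree
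at most $\Delta$. Then it takes
$\Omega\big(N\min\{k,\sqrt\Delta\}/(k^2\log N)\big)$ rounds.
\end{theorem}

\begin{proof}
Take $h=\lfloor\Delta/9\rfloor$ and $g=\lfloor N/(9h)\rfloor$, so that
$gh=\Theta(N)$. Start with the bipartite graph $A$. For each $a$, add an independent
set $H_a$ of $2h$ nodes, joined to all of $X_a\cup Y_a$, and a clique $Z_a$ on $5h$
nodes. Add one edge from $H_a$ to $Z_a$, and for $a<g$ one edge from $Z_a$ to
$Z_{a+1}$. The graph is connected, has $9gh\le N$ nodes, and has degrees at most
$\Delta$. The cliques hold more than half of the volume, since
$\vol(X_a\cup Y_a\cup H_a)\le10h^2+1$.

Let $H=\bigcup_aH_a$. Let $p$ be $1$ on $H$, $1/2$ on $S_0$, and $0$ elsewhere. The
keys are at least $1/(2h+1)$ on $H$ and at most $1/(4h)$ on $S_0$, so $H$ comes
first. Prefixes inside $H$ have Cheeger ratio $1$. Each node of $S_0$ has $2h$ of its
at most $3h$ edges going into $H$, so each lowers the ratio. The sweep value is
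therefore $\Phi(S)$ for $S=H\cup S_0$.

From $\Phi(S)$ and $\vol(S)$ the coordinator finds $e(S)$ by~\eqref{eq:cut}, and
$e(S)=2h|S_0|+x\tp Ay$. Now apply~\eqref{eq:rounds} with $R=1$.
\end{proof}

\subsection{Finding the Sweep Cut of a Heat Kernel Pagerank Vector}

One might hope that finding the cut is easier than finding its value, or that the
freedom in an approximate PHKPR vector helps. The next theorem allows both.

\begin{theorem}\label{thm:heat}
Let $k$ and $N$ exceed an absolute constant, and let $t=1/100$. There is an
$\epsilon=\Theta(1/N)$ for which the following holds. Suppose a $k$-machine algorithm
is given a graph with at most $N$ nodes, a seed, a target size, and an
$\epsilon$-approximate PHKPR vector. Suppose that with high probability it outputs
the size of a sweep cut of some $\epsilon$-approximate PHKPR vector, not necessarily
the given one. Then it takes $\Omega\big(N\min\{k,\sqrt N\}/(k^2\log^2N)\big)$
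rounds.
\end{theorem}

\begin{proof}
Take $g=1$ and $h=\lfloor(N-1)/702\rfloor$. To the bipartite graph $A$ add a seed $s$
and three cliques $H$, $U$ and $Z$, of sizes $100h$, $200h$ and $400h$. Join $H$ to
all of $X\cup Y$, and join $s$ to $H\cup S_0\cup U$. Fix a bipartite graph between
$U$ and $Z$ with degree $20h$ on $U$ and $10h$ on $Z$, and include its first $z$
edges, where $1\le z\le4000h^2$ is a parameter.

Degrees lie in $[100h,102h]$ on $X\cup Y\cup H$, in $[200h,220h]$ on $U$, and in
$[300h,302h]$ at $s$. All degrees lie in $[100h,410h]$, and $Z$ holds more than half
of the volume. Let $S=\{s\}\cup H\cup S_0$, and take the target size
$\sigma=|S\cup U|$.

\smallskip\noindent\emph{The ordering.}
Put $\alpha=te^{-t}/d_s$ and $\epsilon=te^{-t}/(6040h)$, so that
$0.049\alpha\le\epsilon\le0.05\alpha$. The terms $j=0,1$ of $\rho_{t,s}$ put mass
$e^{-t}$ on $s$ and $\alpha$ on each neighbor of $s$. For $j\ge1$, reversibility
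gives
\[
W^j(s,v)=\frac{d_v}{d_s}\,W^j(v,s)\le\frac{410h}{d_s}\cdot\frac1{100h}.
\]
So the terms $j\ge2$ contribute at most $4.1\,\alpha\,(e^t-1-t)/t<0.03\alpha$ at
every node. The first two terms, rounded down to $O(\log n)$ bits, thus form an
$\epsilon$-approximate PHKPR vector. This is the vector we give to the algorithm.
The groups can compute their entries from $d_s$.

Now let $p$ be any $\epsilon$-approximate PHKPR vector. Then $p(s)\ge0.9$, the
entries at the neighbors of $s$ lie in $[0.9\alpha,1.1\alpha]$, and all other entries
are at most $0.04\alpha$. Since
\[
\frac{0.9}{102}>\frac{1.1}{200}\qquad\text{and}\qquad\frac{0.9}{220}>\frac{0.04}{100},
\]
the ordering begins with $s$, continues with the rest of $S$, and then lists $U$.

\smallskip\noindent\emph{The sweep cut.}
We have $|\partial S|\le202h^2+200h$ and $\vol(S)\ge10200h^2$, so $\Phi(S)\le1/50$.
Consider a prefix $S'\subsetneq S$. If $|S'\cap H|\ge60h$, then adding the remaining
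nodes of $S$ one at a time lowers the Cheeger ratio. Otherwise every node of $S'$ has
more than $40h$ edges to $H\setminus S'$, and $\Phi(S')\ge40/302$. In both cases
$\Phi(S')>\Phi(S)$.

Next consider $S\cup U'$ with $\emptyset\ne U'\subsetneq U$. If $|U'|\ge120h$, then
adding the rest of $U$ lowers the ratio. Otherwise $U'$ adds at least $(80h-1)|U'|$
to the boundary of $S$ and at most $220h|U'|$ to its volume, so
$\Phi(S\cup U')>\Phi(S)$. Thus every sweep cut is $S$ or $S\cup U$.

Adding all of $U$ changes the boundary by $z-200h$ and the volume by $40000h^2+z$.
Put
\[
\theta_z=\frac{z-200h}{40000h^2+z}.
\]
Then $S\cup U$ is a sweep cut exactly when $\theta_z\le\Phi(S)$, and $S$ is a sweep
cut exactly when $\theta_z\ge\Phi(S)$. The number $\Phi(S)$ does not depend on $z$.

\smallskip\noindent\emph{Recovering the form.}
The sequence $\theta_z$ is strictly increasing. It starts below $0$, ends above
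$1/50$, and has increments less than $1/(30000h^2)$. A binary search with $O(\log N)$
runs finds a $z$ with $\theta_z\le\Phi(S)\le\theta_{z+1}$. Since
$\vol(S)\le11000h^2$, this and $\vol(S)$ determine the integer $|\partial S|$. They
therefore determine
\[
e(S)=\binom{100h+1}{2}+(100h+1)|S_0|+x\tp Ay .
\]
At most one $z$ gives a tie, so a fixed input has at most two correct courses of the
search. A union bound over the $O(\log N)$ values of $z$ on them shows that the search
fails with probability $O(\log N/N)$. Apply~\eqref{eq:rounds} with $R=O(\log N)$.
\end{proof}

\subsection{Messages and Minimum Cuts}

In the CONGEST model silence can carry information. We bound the number of rounds
so that the time of a message has a short description.

\begin{theorem}\label{thm:messages}
Consider CONGEST algorithms that run in $N^{O(1)}$ rounds. With the same conditions
on $N$, $\Delta$ and the error probability, the task of Theorem~\ref{thm:value}
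requires $\Omega(N\sqrt\Delta/\log N)$ messages, and the task of
Theorem~\ref{thm:heat} requires $\Omega(N^{3/2}/\log^2N)$ messages.
\end{theorem}

\begin{proof}
Use the same instances, and assign the nodes at random to
$k=2\lfloor\sqrt{h/8}\rfloor$ machines, so that $q=\Theta(\sqrt h)$. Each group
reports the next round in which one of its nodes would send a message if the group
received nothing further. The coordinator moves to the earliest reported round,
collects its messages, and forwards them together with the round number. Groups that
sent or received a message then update their reports.

A run with $M$ messages is thus simulated with $O((M+q)\log N)$ bits.
Lemma~\ref{lem:embed} gives $R(M+q)\log N=\Omega(Nq)$, where $R=1$ for the first task
and $R=O(\log N)$ for the second.
\end{proof}

The method applies to other problems that reveal the exact size of a chosen cut.

\begin{corollary}\label{cor:mincut}
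Let $k$ and $n$ exceed an absolute constant. Computing, with probability $2/3$, the
value of a minimum cut in graphs with at most $n$ nodes and positive integer weights
at most $n^2$ takes $\Omega\big(n\min\{k,\sqrt n\}/(k^2\log n)\big)$ rounds in the
$k$-machine model.
\end{corollary}

\begin{proof}
Take $g=1$ and $h=\lfloor n/2\rfloor-1$, and give the edges of $A$ weight $1$. Add
nodes $s$ and $s'$, joined by an edge of weight $1$. Join $s$ to $S_0$, and $s'$ to
the rest of $X\cup Y$, by edges of weight $h^2+2$. Only the cut defined by
$\{s\}\cup S_0$ avoids the heavy edges. Its weight is at most $h^2+1$, so it is the
minimum cut. Its value is $1-2x\tp Ay$ plus the sum of the degrees in $A$ of the nodes
of $S_0$. Apply~\eqref{eq:rounds} with $R=1$.
\end{proof}

Our lower and upper bounds do not meet when $k$ is much larger than $\sqrt\Delta$. The
restriction comes from the condition $q\le m$, which makes the projections in
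Lemma~\ref{lem:global} flat. In particular, we leave open whether an exact sweep in
the CONGEST model needs $N^{2-o(1)}$ messages.

\end{document}
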